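\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\lu}{\underline{u}}
\newcommand{\oL}{\overline{L}}
\DeclareMathOperator{\sign}{sign}

\title{On the Perturbation Radii at Which\\ Interval Bound Propagation Training Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
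\maketitle

\begin{abstract}
Interval Bound Propagation (IBP) is a standard way to train certifiably robust networks, but its convergence is known only for perturbation radii that vanish polynomially with the sample size and the failure probability. In this paper, we enlarge this range for two-layer ReLU networks. With the output layer fixed, as in earlier work, we show that gradient descent reaches zero certified error at polylogarithmic width, for a radius that depends only on the input norm, the dimension and a kernel margin. The dependence on the dimension is optimal up to a logarithmic factor. With the output layer also trained, a sufficiently wide network converges at \emph{every} radius at which some two-layer network can be certified. Finally, we prove that a large fixed radius requires exponential width, and that warmup removes this requirement on robustly linearly separable data.
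\end{abstract}

\section{Introduction}

Small changes to an input can flip the prediction of an accurate neural network \citep{szegedy}. \textbf{Certified robust training} responds by minimizing a provable upper bound on the worst-case loss, so that the trained model comes with a guarantee against all perturbations in a given set. The cheapest widely used bound is Interval Bound Propagation (IBP) \citep{mirman18,gowal}, which tracks one interval for each neuron.

The optimization theory of IBP is much less developed than its practice. \citet{wang} proved that gradient flow on the IBP loss of a wide two-layer network reaches zero certified error with probability $1-\delta$. For $n$ examples in dimension $d$, they require an $\ell_\infty$ radius $\eps=O(\delta^2\lambda_0^2/(d^{2.5}n^3))$, where $\lambda_0$ is the least eigenvalue of a Gram matrix, and a width growing like $n^8$. This radius tends to zero with $n$ however easy the data are. They asked whether the condition can be relaxed, and what is gained by scheduling $\eps$.

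In this paper, we address both questions. The main obstacle is that the IBP bounds at initialization are loose by an amount of order $\eps d\sqrt m$ at width $m$, so neurons must move by a distance that does not shrink with $m$. Instead of keeping the Gram matrix positive definite, we construct a certified reference network and show that training approaches it until the loss is small. Let $B$ be the largest input norm and $\gamma$ the margin of the neural tangent kernel. Our contributions are as follows:
\begin{itemize}
\item In the setting of \citet{wang}, gradient flow and gradient descent converge for $\eps=O(\gamma^4/(B^3d))$, with width polynomial in $B/\gamma$ and $\log(n/\delta)$. Even for arbitrary labels this covers $\eps=O(\lambda_0^2/(d^{2.5}n^2))$ and lowers the power of $n$ in the width from $8$ to $4$.
\item If the output layer is trained too, no smallness condition remains: wide networks converge if and only if some two-layer network certifies the data. Polynomial width suffices for $\eps=O(\gamma^2/(Bd))$, and this power of $\gamma$ is optimal.
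\item Training at a fixed radius fails unless $\log(mn)=\Omega(\eps^2d^2/B^2)$. In contrast, warmup reaches every radius at which a linear classifier is robust, with width polynomial in the inverse margin. This gives an exponential separation between the two.
\end{itemize}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\ind(\cdot)$ for indicators, and $\partial$ for the subdifferential of a convex function. An unmarked norm is Euclidean, or Frobenius for matrices. The letters $c,C$ denote positive universal constants that may change between occurrences.

\section{Related Work}

\subsection{Certified Robust Training}
IBP training usually includes a warmup in which $\eps$ grows from zero \citep{gowal}. \citet{shi} observed that short warmups leave many neurons inactive, and Theorem~\ref{thm:lower} gives a rigorous form of this failure. \citet{baader} and \citet{mirman21} studied what interval analysis can and cannot certify, and \citet{mao} studied the tightness of its bounds. These works do not give convergence guarantees for training. The closest result is that of \citet{wang}, and we know of no later improvement of it.

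\subsection{Convergence of Standard Neural Network Training}
The analysis of \citet{wang} builds on the eigenvalue method of \citet{du}. For the logistic loss, \citet{ji} obtained polylogarithmic width from a kernel margin. We borrow their method: Lemma~\ref{lem:compare} adapts their squared-distance argument, and our first reference network has the same form as theirs. Counting changed activations through a Frobenius norm bound follows \citet{allenzhu}. For standard training, smaller widths are known in related settings \citep{munteanu,telgarsky}, and we claim no advance at $\eps=0$. We also use the idea that the output layer dominates the training of a wide network \citep{daniely}, and the correlation of hidden gradients with a linear separator \citep{brutzkus}.

\subsection{Convergence of Empirical Adversarial Training}
\citet{gao}, \citet{zhang} and \citet{li} analyze adversarial training by comparison with a robust network near initialization. There, all neurons receive the same perturbed input, and their contributions cancel at initialization. IBP perturbs each neuron separately and the errors add up, so their reference networks need not be certifiable.

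\section{Preliminaries}

\subsection{Neural Networks}
The training set consists of nonzero inputs $\x_i\in\mathbb{R}^d$ with labels $y_i\in\{\pm1\}$ for $i\in[n]$, and $B=\max_i\|\x_i\|$. With $\sigma(z)=\max(z,0)$, the network is
\begin{equation}\label{eq:net}
f(\x)=\sum_{r=1}^m b_r\,\sigma(\w_r^\top\x).
\end{equation}
We initialize $\w_r(0)\sim N(0,\mathbf I)$ and $b_r(0)=a_r/\sqrt m$ with $a_r$ uniform on $\{\pm1\}$, all independently. Expectations over $(\w,a)$ refer to this distribution. We write $\theta$ for the trained parameters. With a \emph{fixed output layer}, $\theta=\W=(\w_r)_r$, which is the model of \citet{wang}. With a \emph{trained output layer}, $\theta=(\W,\bb)$, and both layers use the same step size.

\subsection{Certified Robust Training}
For $\ell_\infty$ perturbations of radius $\eps$, the IBP lower bound on $y_if$ around $\x_i$ is
\begin{equation}\label{eq:u}
\lu_i=\sum_{r=1}^m\min\Big\{y_ib_r\sigma(\w_r^\top\x_i-\eps\|\w_r\|_1),\ y_ib_r\sigma(\w_r^\top\x_i+\eps\|\w_r\|_1)\Big\}
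=\sum_{r=1}^m|b_r|\,\phi_i(\w_r,\sign b_r),
\end{equation}
where $\phi_i(\w,a)=y_ia\,\sigma(\w^\top\x_i-y_ia\eps\|\w\|_1)$. Note that $\lu_i$ is concave in $\bb$. The IBP loss is $\oL=\sum_il(\lu_i)$ with $l(u)=\log(1+e^{-u})$. Example $i$ is \textbf{certified} if $\lu_i>0$, so $\oL\le1/2<\log2$ implies zero certified error.

The \textbf{largest certifiable radius} $\eps^*$ is the supremum of the radii at which some network of the form in \eqref{eq:net}, of any width, certifies all examples. Since $\lu_i$ is continuous and nonincreasing in $\eps$, such a network exists exactly when $\eps<\eps^*$.

The following assumption is made by \citet{wang}. We use it only to compare with their result and to prove our lower bound.
\begin{assumption}\label{asp}
$\x_i\in[\eps,1]^d$ for all $i\in[n]$. In particular, $\eps\sqrt d\le B\le\sqrt d$.
\end{assumption}

\subsection{Gradient Flow and Gradient Descent}
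Let $s_{ri}=\sign(y_ib_r)$. The gradient in the hidden layer is
\begin{equation}\label{eq:grad}
\nabla_{\w_r}\lu_i=y_ib_rA_{ri}(\x_i-s_{ri}\eps\zeta_{ri}),\qquad
A_{ri}\in\partial\sigma(\w_r^\top\x_i-s_{ri}\eps\|\w_r\|_1),\quad \zeta_{ri}\in\partial\|\w_r\|_1,
\end{equation}
and $\nabla_\bb\lu_i$ is any supergradient in $\bb$. Our results hold for all such choices. Every choice satisfies $\langle\nabla_\W\lu_i,\W\rangle=\lu_i$. We set $q_i=-l'(\lu_i)$ and $\nabla\oL=-\sum_iq_i\nabla\lu_i$, and recall that $0<q_i\le\min(1,l(\lu_i))$.

Gradient descent is $\theta(k+1)=\theta(k)-\eta\nabla\oL$. A gradient flow is a locally absolutely continuous curve with $\dot\theta=-\nabla\oL$ almost everywhere, which includes all solutions of the Clarke differential inclusion. If the radius follows a Lipschitz schedule $\eps_t$, then for almost every $t$ (Appendix~\ref{ap:chain}),
\begin{equation}\label{eq:chain}
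\frac{d\oL}{dt}=-\|\nabla\oL\|^2+\dot\eps_t\sum_{r,i}q_iA_{ri}|b_r|\,\|\w_r\|_1.
\end{equation}
The radius is constant except in Theorem~\ref{thm:warm}, and then $\oL$ is nonincreasing along the flow.

Fix a target loss $\alpha\in(0,1/2]$ and a failure probability $\delta\in(0,1)$. We say that training \textbf{converges in time $T$ with step bound $\eta_0$} if two statements hold. Every gradient flow has $\oL(t)\le\alpha$ for all $t\ge T$, and gradient descent with any $\eta\in(0,\eta_0]$ reaches $\oL\le\alpha$ within $T/\eta$ steps. We collect the logarithmic factors in
\[
\Lambda=\log(5n/\delta),\qquad M=\log(4n/\alpha),\qquad Q=\Lambda+M^2/B^2.
\]

\subsection{Gram Matrix and Margin}
Define
\[
\g_i^\eps(\w,a)=y_ia\,\ind(\w^\top\x_i>y_ia\eps\|\w\|_1)\,(\x_i-y_ia\eps\sign\w),
\qquad \HH^\eps_{ij}=\E\langle\g_i^\eps,\g_j^\eps\rangle.
\]
The parameter of \citet{wang} is $\lambda_0=\lambda_{\min}(\HH^\eps)$. We use the margin of the unperturbed kernel, called $\gamma_1$ by \citet{ji}:
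\[
\gamma^2=\min\Big\{\p^\top\HH^0\p:\ p_i\ge0,\ \textstyle\sum_ip_i=1\Big\}.
\]
From now on $\p$ is a minimizer. First-order optimality gives $(\HH^0\p)_i\ge\gamma^2$ for all $i$. Also $\gamma^2\le\HH^0_{ii}$, so $\gamma\le\|\x_i\|$ for all $i$. The margin can stay constant as $n$ grows, and it is never much smaller than $\sqrt{\lambda_0/n}$ in our range of radii:
\begin{lemma}\label{lem:margin}
If Assumption~\ref{asp} holds and $\eps\le\lambda_0/(16nBd)$, then $\gamma^2\ge\lambda_0/(4n)$.
\end{lemma}

\section{Convergence Analysis for IBP Training}

Our first main theorem concerns the model and initialization of \citet{wang}.

\begin{theorem}[Fixed Output Layer]\label{thm:fixed}
Suppose $\gamma>0$ and
\[
\eps\le\frac{c\,\gamma^4}{B^3d},\qquad m\ge C\Big(\frac B\gamma\Big)^8Q.
\]
Then with probability at least $1-\delta$, IBP training with a fixed output layer converges in time $C(m\eps^2d^2+B^2Q)/(\alpha\gamma^2)$ with step bound $1/(4nB^2)$.
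\end{theorem}

The second starts from the same initial network and determines exactly which radii are attainable.

\begin{theorem}[Trained Output Layer]\label{thm:both}
Let $K=B+\eps d$. Suppose one of the following holds:
\begin{itemize}
\item[(a)] Some network with $\sum_r|b_r|\|\w_r\|=1$ has $\min_i\lu_i\ge\mu>0$ at radius $\eps$, and $m\ge Ce^{4K^2/\mu^2}Q$.
\item[(b)] $\gamma>0$, $\eps\le\gamma^2/(12Bd)$, and $m\ge C(B/\gamma)^8Q$.
\end{itemize}
Then with probability at least $1-\delta$, IBP training with a trained output layer converges in time $8/\alpha$ with step bound $1/(25nmdK^2)$. In particular, sufficiently wide networks reach zero certified error with probability at least $1-\delta$ if and only if $\eps<\eps^*$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose Assumption~\ref{asp} holds, $\lambda_0>0$, and $m\ge Cn^4d^3B^2Q/\lambda_0^4$. With probability at least $1-\delta$, IBP training converges with a fixed output layer if $\eps\le c\lambda_0^2/(d^{2.5}n^2)$. The same holds with a trained output layer if $\eps\le c\lambda_0/(d^{1.5}n)$.
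\end{corollary}

We make three comparisons with \citet{wang}. First, even in the worst case of Corollary~\ref{cor}, the radius for a fixed output layer exceeds their stated bound by a factor of order $n/\delta^2$. The gain is $n^2/\delta^2$ over the range where the denominator of their width bound is positive. For data with a fixed margin, our radius does not depend on $n$ at all.

Second, their width is of order $n^8d^3/(\lambda_0^4\delta^4)$ at $\eps=0$ and diverges as $\eps$ approaches its limit.\footnote{This is the width derived in their Section 4.3. Their theorem displays a further factor $(\delta\lambda_0)^2$ that the derivation does not produce. Their constants also absorb the dependence of the initial loss on $B$, which is our factor $B^2$.} Ours grows like $n^4$ up to logarithms and is uniform in $\eps$.

Third, we allow finite step sizes. Like their theorem, ours asserts zero certified error. We do not claim the linear rate that they describe, because it cannot hold for all times: with a fixed output layer, \eqref{eq:chain} gives $d\oL/dt\ge-(B+\eps\sqrt d)^2\oL^2$, so the loss decays no faster than $1/t$.

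The rest of this section reduces the theorems to lemmas, which are proved in Appendix~\ref{ap:lemmas}.

\subsection{Convergence from a Reference Network}
It suffices to find one point at which all nearby linearizations of the IBP bounds are large.

\begin{lemma}\label{lem:compare}
Suppose $\|\theta(0)-\bar\theta\|<R$. Suppose also that for all $\theta$ with $\|\theta-\bar\theta\|\le R$, all $i$, and all choices of gradient,
\begin{equation}\label{eq:ref}
\|\nabla\lu_i(\theta)\|\le G,\qquad \lu_i(\theta)+\langle\nabla\lu_i(\theta),\bar\theta-\theta\rangle\ge M.
\end{equation}
Then training converges in time $2R^2/\alpha$ with step bound $1/(nG^2)$.
\end{lemma}

The condition in \eqref{eq:ref} is checked for one example at a time and does not involve $\oL(0)$. This is why $n$ enters the width only through logarithms and the margin.

\subsection{A Reference Network with a Fixed Output Layer}
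Let $\beta=\gamma/B\le1$ and $\tau=\beta^2/1600$. We move each neuron along $\vv=\gamma^{-1}\sum_jp_j\g_j^0$, which satisfies
\begin{equation}\label{eq:v}
\E\|\vv\|^2=1,\qquad\|\vv\|\le1/\beta,\qquad\E\langle\vv,\g_i^0\rangle\ge\gamma.
\end{equation}
Write $\vv_r$ and $\g_{ri}$ for the values of $\vv$ and $\g_i^0$ at $(\w_r(0),a_r)$, and $f_0$ for the initial network.

\begin{lemma}\label{lem:init}
If $m\ge C\Lambda/\beta^4$, then with probability at least $1-\delta$ the following hold for all $i$:
\begin{gather*}
\|\W(0)\|\le2\sqrt{md},\qquad \frac1m\sum_r\|\vv_r\|^2\le2,\qquad \frac1m\sum_r\langle\vv_r,\g_{ri}\rangle\ge\frac{3\gamma}4,\\
y_if_0(\x_i)\ge-B\sqrt{2\Lambda},\qquad \#\{r:|\w_r(0)^\top\x_i|\le\tau\|\x_i\|\}\le\tau m.
\end{gather*}
\end{lemma}

A step of length $\rho$ along $\vv$ gains about $\gamma\rho$ per neuron, while the intervals cost about $\eps d$. The next lemma shows that changes of activation state consume only part of the gain.

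\begin{lemma}\label{lem:fixed}
Suppose the event of Lemma~\ref{lem:init} holds and
\[
\rho:=\frac2\gamma\Big(3\eps d+\frac{B\sqrt{2\Lambda}+M}{\sqrt m}\Big)\le\frac{\tau^{3/2}}5.
\]
Then the weights $\bar\w_r=\w_r(0)+\rho\vv_r$ satisfy the hypotheses of Lemma~\ref{lem:compare} with $R=2\rho\sqrt m$ and $G=2B$.
\end{lemma}

\subsection{Reference Networks with a Trained Output Layer}
When $\bb$ is trained, any set of neurons can be switched off by a move of length at most one. We therefore only need a reweighting of the initial neurons that certifies the data in expectation.

\begin{lemma}\label{lem:reweight}
Suppose a measurable function $h(\w,a)\in[0,1]$ satisfies $\E[h\phi_i]\ge\kappa>0$ for all $i$, and $m\ge C(K^2\Lambda+M^2)/\kappa^2$. Then with probability at least $1-\delta$, the hypotheses of Lemma~\ref{lem:compare} hold with $R=2$ and $G=5K\sqrt{md}$.
\end{lemma}

We give two reweightings. The first selects neurons that are well aligned with those of a given certified network.

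\begin{lemma}\label{lem:shift}
If a network as in Theorem~\ref{thm:both}(a) exists, there is such an $h$ with $\kappa=\frac K4e^{-2K^2/\mu^2}$.
\end{lemma}

The second uses Gaussian integration by parts to turn the motion along $\vv$ into a change of output weights. No activation states change, which allows the larger radius.

\begin{lemma}\label{lem:stein}
If $\gamma>0$ and $\eps\le\gamma^2/(12Bd)$, there is such an $h$ with $\kappa=\gamma^4/(32B^3)$.
\end{lemma}

\subsection{Proving the Main Theorems}
For Theorem~\ref{thm:fixed}, the width satisfies the condition of Lemma~\ref{lem:init}. Since $B\sqrt{2\Lambda}+M\le2B\sqrt Q$, the hypotheses give $\rho\le(6c+4/\sqrt C)\beta^3$. For suitable constants this is at most $\tau^{3/2}/5=\beta^3/320000$. Lemmas~\ref{lem:compare} and~\ref{lem:fixed} then give convergence in time $8\rho^2m/\alpha$, which is within the stated bound.

Theorem~\ref{thm:both}(a) follows from Lemmas~\ref{lem:compare}, \ref{lem:reweight} and~\ref{lem:shift}, using $K\ge B$. Part (b) follows with Lemma~\ref{lem:stein} in place of Lemma~\ref{lem:shift}, using $K\le2B$. If $\eps<\eps^*$, a certified network exists, and rescaling its output weights gives a network as in (a). If $\eps\ge\eps^*$, no network has zero certified error.

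For Corollary~\ref{cor}, we have $B\le\sqrt d$ and $\lambda_0\le\HH^\eps_{11}\le4B^2$. The first radius condition gives $\eps\le c\lambda_0^2/(n^2B^3d)$, and each of the two gives $\eps\le4c\lambda_0/(nBd)$. For small $c$, Lemma~\ref{lem:margin} yields $\gamma^2\ge\lambda_0/(4n)$. Substituting this into Theorems~\ref{thm:fixed} and~\ref{thm:both}(b) completes the proof. \qed

\section{Limits of a Fixed Radius and the Effect of Warmup}

We next show that the factor $1/d$ in the radius and the exponential width in Theorem~\ref{thm:both}(a) are properties of the algorithm.

\begin{theorem}[Failure at a Fixed Radius]\label{thm:lower}
Under Assumption~\ref{asp}, with probability at least
\[
1-mn\exp\big(-\eps^2d^2/(4\pi B^2)\big),
\]
no example is ever certified. This holds for gradient flow and for gradient descent with any step size, with a fixed or trained output layer.
\end{theorem}

\begin{proof}
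The function $F_i(\w)=\w^\top\x_i-\eps\|\w\|_1$ is $2B$-Lipschitz and has mean $-\eps d\sqrt{2/\pi}$. By Gaussian concentration and a union bound, with the stated probability $F_i(\w_r(0))<0$ for all $i,r$.

Suppose $F_i(\w_r)<0$ for all $i$. In \eqref{eq:grad}, examples with $y_ib_r\ge0$ then contribute zero. The other examples contribute vectors with nonpositive coordinates, because $\x_i+\eps\zeta_{ri}\ge0$ coordinatewise. Hence no coordinate of $\w_r$ increases. By Assumption~\ref{asp}, each $F_i$ is nondecreasing in every coordinate, so no $F_i(\w_r)$ increases either. Thus all $F_i(\w_r)$ stay negative, by induction for gradient descent and by considering the first time one of them vanishes for the flow. Every term in \eqref{eq:u} is therefore nonpositive at all times.
\end{proof}

Success with probability $1/2$ thus requires $\eps\le2B\sqrt{\pi\log(2mn)}/d$. When $\gamma/B$ is bounded below, Theorem~\ref{thm:fixed} matches this up to a factor $O(\sqrt{\log(2mn)})$. When $\mu/B$ is bounded below and $\eps d\ge B$, the exponent in Theorem~\ref{thm:both}(a) is optimal up to a constant factor. Warmup, however, can pass this barrier.

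\begin{theorem}[Convergence with Warmup]\label{thm:warm}
Suppose a unit vector $\vv_*$ satisfies $y_i\vv_*^\top\x_i-\eps\|\vv_*\|_1\ge\nu>0$ for all $i$. Take $\alpha=1/4$ and
\[
m\ge C(B/\nu)^8Q,\qquad T_0\ge CB^2Q/\nu^2,\qquad T_1\ge T_0+4md+128nm^2d\eps^2/\nu^4.
\]
Let $\eps_t$ be $0$ until time $T_0$, increase linearly to $\eps$ at time $T_0+T_1$, and then stay constant. With probability at least $1-\delta$, gradient flow with a fixed output layer certifies all examples at radius $\eps_t$ for every $t\ge T_0$.
\end{theorem}

\begin{proof}
By Cauchy--Schwarz, $\gamma\ge\E\langle\sum_ip_i\g_i^0,a\vv_*\rangle\ge\nu/2$. Theorem~\ref{thm:fixed} at radius $0$ then gives $\oL(T_0)\le1/4$ on the event of Lemma~\ref{lem:init}. Since $u/(1+e^u)\le1/2$, we have $\frac d{dt}\|\W\|^2=2\sum_iq_i\lu_i\le n$. Hence $\|\W(t)\|^2\le4md+nt\le2nT_1$ for $t\le T_0+T_1$, and for almost all $t$,
\begin{equation}\label{eq:slow}
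\dot\eps_t\sqrt d\,\|\W\|\le\eps\sqrt{2nd/T_1}\le\nu^2/(8m).
\end{equation}
Let $k_r=\sum_iq_iA_{ri}$ and $S=(\frac1m\sum_rk_r^2)^{1/2}$. By \eqref{eq:grad},
\[
\langle-\nabla_{\w_r}\oL,a_r\vv_*\rangle\ge\frac1{\sqrt m}\sum_iq_iA_{ri}\big(y_i\vv_*^\top\x_i-\eps_t\|\vv_*\|_1\big)\ge\frac{\nu k_r}{\sqrt m}.
\]
So \eqref{eq:chain} and Cauchy--Schwarz give $d\oL/dt\le-\nu^2S^2+S\dot\eps_t\sqrt d\,\|\W\|$.

Suppose $\oL\in[1/4,1/2]$. Every $\lu_i$ is then positive, so $q_i\ge l(\lu_i)/2$ and each example has a neuron with $A_{ri}=1$. Therefore $S\ge\frac1m\sum_rk_r\ge\frac1m\sum_iq_i\ge1/(8m)$, and \eqref{eq:slow} gives $d\oL/dt\le0$. As $\oL$ is locally absolutely continuous, it cannot exceed $1/4$ after time $T_0$.
\end{proof}

\section{Examples}

\paragraph{The power of the margin.}
Take two unit vectors in $\mathbb{R}^2$ at a small angle $\vartheta$, with opposite labels. By symmetry and convexity we may take $\p=(1/2,1/2)$, so
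\[
\gamma^2=\tfrac14\big(1-(1-\vartheta/\pi)\cos\vartheta\big)\ge\vartheta/(4\pi).
\]
The two boxes intersect at radius $\vartheta/2$, so $\eps^*\le2\pi\gamma^2$. Theorem~\ref{thm:both}(b) covers $\eps\le\gamma^2/24$. Since $\gamma\to0$ as $\vartheta\to0$, no algorithm can improve the exponent $2$.

\paragraph{An exponential gain from warmup.}
Let $d$ be even and $\eps=1/4$. Let $\x_1$ equal $1$ on the first half of the coordinates and $1/4$ on the second, let $\x_2$ be its reversal, and let $y_1=-y_2=1$. The vector $\vv_*=(1,\dots,1,-1,\dots,-1)/\sqrt d$ gives $\nu=\sqrt d/8$. By Theorem~\ref{thm:warm}, warmup succeeds at width $O(\log(2/\delta))$ in every dimension. By Theorem~\ref{thm:lower}, training at the fixed radius succeeds with probability at most $2me^{-d/(64\pi)}$.

\section{Conclusion}
We have shown that IBP training converges at radii governed by the margin of the data, and that training the output layer extends convergence to every certifiable radius. We also identified the width that a large fixed radius requires, and a setting where warmup avoids it. Several questions remain open. For a fixed output layer, we do not know whether $\gamma^4$ can be improved to $\gamma^2$, or whether every $\eps<\eps^*$ is attainable. Our warmup result needs robust linear separability, and we have not treated deeper networks.

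\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et~al.(2019)]{allenzhu} Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem[Baader et~al.(2020)]{baader} M.~Baader, M.~Mirman, and M.~Vechev. Universal approximation with certified networks. \emph{ICLR}, 2020.
\bibitem[Brutzkus et~al.(2018)]{brutzkus} A.~Brutzkus, A.~Globerson, E.~Malach, and S.~Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. \emph{ICLR}, 2018.
\bibitem[Daniely(2017)]{daniely} A.~Daniely. SGD learns the conjugate kernel class of the network. \emph{NeurIPS}, 2017.
\bibitem[Du et~al.(2019)]{du} S.~Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem[Gao et~al.(2019)]{gao} R.~Gao, T.~Cai, H.~Li, L.~Wang, C.-J.~Hsieh, and J.~Lee. Convergence of adversarial training in overparametrized neural networks. arXiv:1906.07916, 2019.
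\bibitem[Gowal et~al.(2018)]{gowal} S.~Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.
\bibitem[Ji and Telgarsky(2020)]{ji} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem[Li and Telgarsky(2023)]{li} J.~Li and M.~Telgarsky. On achieving optimal adversarial test error. arXiv:2306.07544, 2023.
\bibitem[Mao et~al.(2023)]{mao} Y.~Mao, M.~M\"uller, M.~Fischer, and M.~Vechev. Understanding certified training with interval bound propagation. arXiv:2306.10426, 2023.
\bibitem[Mirman et~al.(2018)]{mirman18} M.~Mirman, T.~Gehr, and M.~Vechev. Differentiable abstract interpretation for provably robust neural networks. \emph{ICML}, 2018.
\bibitem[Mirman et~al.(2021)]{mirman21} M.~Mirman, M.~Baader, and M.~Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.
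\bibitem[Munteanu et~al.(2022)]{munteanu} A.~Munteanu, S.~Omlor, Z.~Song, and D.~Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. arXiv:2206.12802, 2022.
\bibitem[Shi et~al.(2021)]{shi} Z.~Shi, Y.~Wang, H.~Zhang, J.~Yi, and C.-J.~Hsieh. Fast certified robust training with short warmup. \emph{NeurIPS}, 2021.
\bibitem[Szegedy et~al.(2014)]{szegedy} C.~Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem[Telgarsky(2022)]{telgarsky} M.~Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.
\bibitem[Wang et~al.(2022)]{wang} Y.~Wang, Z.~Shi, Q.~Gu, and C.-J.~Hsieh. On the convergence of certified robust training with interval bound propagation. \emph{ICLR}, 2022. arXiv:2203.08961.
\bibitem[Zhang et~al.(2020)]{zhang} Y.~Zhang, O.~Plevrakis, S.~Du, X.~Li, Z.~Song, and S.~Arora. Over-parameterized adversarial training: an analysis overcoming the curse of dimensionality. arXiv:2002.06668, 2020.
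\end{thebibliography}

\appendix
\section{Proof of Lemmas}\label{ap:lemmas}

We use three standard inequalities.
\begin{itemize}
\item \emph{Gaussian concentration.} An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$.
\item \emph{Hoeffding's inequality.} The average of $m$ i.i.d.\ variables in an interval of length $\ell$ deviates from its mean by $t$ in a given direction with probability at most $e^{-2mt^2/\ell^2}$.
\item \emph{Its sub-Gaussian form.} For variables of sub-Gaussian norm at most $\ell$, the same probability is at most $e^{-cmt^2/\ell^2}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:margin}}
\begin{proof}
Pointwise, $\|\g_i^\eps-\g_i^0\|\le\eps\sqrt d+\|\x_i\|\ind(|\w^\top\x_i|\le\eps\|\w\|_1)$. We claim that the event in the indicator has probability at most $2t\sqrt d$, where $t=\eps\sqrt d/\|\x_i\|$. This is trivial if $t>1/2$. Otherwise, let $z=\w^\top\x_i/\|\x_i\|$ and let $\w^\perp$ be the component of $\w$ orthogonal to $\x_i$. The event implies $|z|\le t(|z|+\|\w^\perp\|)$, hence $|z|\le2t\|\w^\perp\|$. By independence this has probability at most $2t\,\E\|\w^\perp\|\le2t\sqrt d$.

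Let $\Gamma=\sqrt{\lambda_0/n}$, so that $\Gamma\le2B$ and $\eps\le\Gamma^2/(16Bd)$. Since $\|\p\|^2\ge1/n$, the triangle inequality in $L^2$ gives
\[
\Gamma\le\Big\|\sum_ip_i\g_i^\eps\Big\|_{L^2}\le\gamma+\eps\sqrt d+\sqrt{2B\eps d}\le\gamma+\frac\Gamma8+\frac\Gamma{\sqrt8}\le\gamma+\frac\Gamma2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
Since $l$ is convex and decreasing, inside the ball we have
\[
l(\lu_i)+l'(\lu_i)\langle\nabla\lu_i,\bar\theta-\theta\rangle\le l\big(\lu_i+\langle\nabla\lu_i,\bar\theta-\theta\rangle\big)\le e^{-M}=\frac\alpha{4n}.
\]
Summing over $i$ gives $\langle\nabla\oL,\theta-\bar\theta\rangle\ge\oL-\alpha/4$.

For the flow, suppose $\oL(T)>\alpha$ for some $T\ge2R^2/\alpha$. By monotonicity $\oL>\alpha$ on $[0,T]$. On this interval $\frac d{dt}\|\theta-\bar\theta\|^2\le-3\alpha/2$ as long as $\theta$ is in the ball, so $\theta$ cannot leave it. Integrating gives $\|\theta(T)-\bar\theta\|^2<0$, a contradiction.

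For gradient descent, $\|\nabla\oL\|^2\le G^2(\sum_iq_i)^2\le nG^2\oL$ inside the ball. If $\theta(k)$ is in the ball and its loss exceeds $\alpha$, then
\[
\|\theta(k+1)-\bar\theta\|^2-\|\theta(k)-\bar\theta\|^2\le-2\eta(\oL-\alpha/4)+\eta\oL\le-\eta\alpha/2.
\]
So the iterates stay in the ball until the loss is at most $\alpha$, and this takes at most $2R^2/(\eta\alpha)$ steps.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}
\begin{proof}
By Gaussian concentration, the first bound fails with probability at most $e^{-md/2}$. By \eqref{eq:v}, $\|\vv\|^2\in[0,\beta^{-2}]$ has mean $1$, and $\langle\vv,\g_i^0\rangle/\gamma\in[-\beta^{-2},\beta^{-2}]$ has mean at least $1$. By Hoeffding's inequality, the second and third bounds fail with probabilities at most $e^{-2m\beta^4}$ and $ne^{-m\beta^4/32}$.

For the fourth, $\E e^{ta\sigma(\w^\top\x_i)}\le\E\cosh(t\w^\top\x_i)\le e^{t^2B^2/2}$ for all real $t$. The same bound then holds for $\E e^{tf_0(\x_i)}$, and a Chernoff bound gives failure probability at most $ne^{-\Lambda}$. For the fifth, each neuron is counted with probability at most $\tau\sqrt{2/\pi}\le0.8\tau$, so the failure probability is at most $ne^{-0.08m\tau^2}$.

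For large $C$, each of the five probabilities is at most $ne^{-\Lambda}=\delta/5$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fixed}}
\begin{proof}
We have $\|\bar\W-\W(0)\|\le\rho\sqrt{2m}<R$. Also $\eps d\le\gamma\rho/6\le B$, so $\|\nabla\lu_i\|\le B+\eps\sqrt d\le2B$. Fix $i$ and $\W$ with $\|\W-\bar\W\|\le R$. Then $\|\W-\W(0)\|\le4\rho\sqrt m$. As $\rho\le1/4$, both $\|\W\|$ and $\|\bar\W\|$ are at most $3\sqrt{md}$. Setting $D_r=\|\w_r-\w_r(0)\|+\eps\|\w_r\|_1/\gamma$, we obtain
\begin{equation}\label{eq:D}
\Big(\frac1m\sum_rD_r^2\Big)^{1/2}\le4\rho+\frac{3\eps d}\gamma\le5\rho.
\end{equation}

We first bound the effect of changed activations. Let $A_r^0=\ind(\w_r(0)^\top\x_i>0)$ and $U=\{r:A_{ri}\ne A_r^0\}$. For $r\in U$, the numbers $\w_r(0)^\top\x_i$ and $\w_r^\top\x_i-s_{ri}\eps\|\w_r\|_1$ have a nonpositive product. The first is thus bounded in absolute value by their distance. Using $\gamma\le\|\x_i\|$, we get
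\[
|\w_r(0)^\top\x_i|\le\|\x_i\|D_r\qquad(r\in U).
\]
Each $r\in U$ therefore has $|\w_r(0)^\top\x_i|\le\tau\|\x_i\|$ or $D_r>\tau$. By Lemma~\ref{lem:init} and \eqref{eq:D}, $|U|/m\le\tau+25\rho^2/\tau^2\le2\tau$. Cauchy--Schwarz now gives
\[
\frac1m\sum_{r\in U}|\bar\w_r^\top\x_i|\le\frac Bm\sum_{r\in U}(D_r+\rho\|\vv_r\|)\le7B\rho\sqrt{2\tau}\le\frac{\gamma\rho}4.
\]

Since $\langle\nabla\lu_i(\W),\W\rangle=\lu_i(\W)$, the linearization in \eqref{eq:ref} equals $\langle\nabla\lu_i(\W),\bar\W\rangle$. By \eqref{eq:grad},
\begin{align*}
\frac{\langle\nabla\lu_i(\W),\bar\W\rangle}{\sqrt m}
&\ge\frac1m\sum_ry_ia_rA_r^0\,\bar\w_r^\top\x_i-\frac1m\sum_{r\in U}|\bar\w_r^\top\x_i|-\frac\eps m\sum_r\|\bar\w_r\|_1\\
&\ge\frac{y_if_0(\x_i)}{\sqrt m}+\frac\rho m\sum_r\langle\vv_r,\g_{ri}\rangle-\frac{\gamma\rho}4-3\eps d\\
&\ge\frac{\gamma\rho}2-3\eps d-\frac{B\sqrt{2\Lambda}}{\sqrt m}=\frac M{\sqrt m}.\qedhere
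\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reweight}}
\begin{proof}
Let $h_r=h(\w_r(0),a_r)$, $\bar b_r=a_rh_r/\sqrt m$ and $\bar\theta=(\W(0),\bar\bb)$. Then $\|\bar\bb\|\le1$, $\|\theta(0)-\bar\theta\|\le1$, and
\[
\lu_i(\bar\theta)=\frac1{\sqrt m}\sum_rh_r\phi_i(\w_r(0),a_r).
\]
Since $|h\phi_i|\le|\w^\top\x_i|+\eps\|\w\|_1$, the summands are i.i.d.\ with sub-Gaussian norm at most $CK$. The same bound gives $\kappa\le K$, so $m\ge C\Lambda$. Hence with probability at least $1-\delta$, we have $\|\W(0)\|\le2\sqrt{md}$ and $\lu_i(\bar\theta)\ge\kappa\sqrt m-CK\sqrt\Lambda$ for all $i$. By the width condition and $\Lambda\ge1$, the last quantity is at least $M+8K$.

Let $\theta=(\W,\bb)$ be within distance $2$ of $\bar\theta$. Then
\[
\|\nabla_\W\lu_i\|\le K\|\bb\|\le3K,\qquad\|\nabla_\bb\lu_i\|\le K\|\W\|\le4K\sqrt{md},
\]
which gives the value of $G$. By concavity in $\bb$, and because $\phi_i$ is $K$-Lipschitz in $\w$,
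\[
\lu_i(\theta)+\langle\nabla_\bb\lu_i,\bar\bb-\bb\rangle\ge\lu_i(\W,\bar\bb)\ge\lu_i(\bar\theta)-K\|\bar\bb\|\,\|\W-\W(0)\|\ge M+6K.
\]
Adding $\langle\nabla_\W\lu_i,\W(0)-\W\rangle\ge-6K$ proves \eqref{eq:ref}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}
\begin{proof}
By homogeneity, the given network provides unit vectors $\hat\w_k$, signs $\hat a_k$ and weights $\omega_k\ge0$ summing to one, such that $\sum_k\omega_k\phi_i(\hat\w_k,\hat a_k)\ge\mu$ for all $i$. Set $t=2K/\mu$ and
\[
h(\w,a)=\sum_k\omega_k\,\ind(a=\hat a_k,\ \w^\top\hat\w_k\le t)\,e^{t\w^\top\hat\w_k-t^2}\in[0,1].
\]
The density of $N(t\hat\w_k,\mathbf I)$ relative to $N(0,\mathbf I)$ is $e^{t\w^\top\hat\w_k-t^2/2}$. So with $\z\sim N(0,\mathbf I)$,
\[
\E[h\phi_i]=\tfrac12e^{-t^2/2}\sum_k\omega_k\,\E\big[\ind(\z^\top\hat\w_k\le0)\,\phi_i(t\hat\w_k+\z,\hat a_k)\big].
\]
We have $\phi_i(t\hat\w_k+\z,\hat a_k)\ge t\phi_i(\hat\w_k,\hat a_k)-(|\z^\top\x_i|+\eps\|\z\|_1)$. The term in parentheses is even in $\z$ and has mean at most $K$, so its integral over the halfspace is at most $K/2$. Therefore
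\[
\E[h\phi_i]\ge\tfrac14e^{-t^2/2}(t\mu-K)=\tfrac K4e^{-2K^2/\mu^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stein}}
\begin{proof}
Let $t=\gamma^2/(2B^2)\le1/2$. Define $\psi(z)=\min\{z/t,\,1,\,1/(tz)\}$ for $z>0$ and $\psi(z)=0$ otherwise, and let $\chi(z)=z\psi(z)-\psi'(z)$. Then $|\chi|\le2/t$ and $\int|\psi'|=2$. The standard normal density $\varphi$ satisfies $\varphi\le0.4$ and $|z|\varphi(z)\le1/4$, and for $z\sim N(0,1)$ we have $\E\sigma(z)\le0.4$. Hence
\begin{equation}\label{eq:psi}
\E|\psi(z)-\ind(z>0)|\le\Pr(0<z<t)+\Pr(z>1/t)\le t,\qquad\E|\chi(z)|\le1.2,\qquad\E|z\chi(z)|\le1.
\end{equation}
Let $z_j=\w^\top\x_j/\|\x_j\|$ and $k(\w)=\sum_jp_jy_j\|\x_j\|\chi(z_j)$, so that $|k|\le2B/t$. Gaussian integration by parts in the direction of $\x_j$, applied to $\psi(z_j)\sigma(\w^\top\x_i)$, gives
\[
\|\x_j\|\,\E[\chi(z_j)\sigma(\w^\top\x_i)]=\x_i^\top\x_j\,\E[\psi(z_j)\ind(\w^\top\x_i>0)].
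\]
Summing over $j$ and using \eqref{eq:psi},
\[
y_i\E[k(\w)\sigma(\w^\top\x_i)]\ge(\HH^0\p)_i-tB^2\ge\gamma^2/2.
\]

We next bound the cost of the intervals. We have $\|\w\|_1\le\sqrt d(|z_j|+\|\w^\perp\|)$, where the component $\w^\perp$ orthogonal to $\x_j$ is independent of $z_j$. By \eqref{eq:psi}, $\E[|\chi(z_j)|\|\w\|_1]\le\sqrt d+1.2d\le3d$. Thus $\eps\,\E[|k(\w)|\|\w\|_1]\le3B\eps d\le\gamma^2/4$.

Finally, take $h(\w,a)=\frac t{2B}\sigma(ak(\w))\in[0,1]$. Since $\phi_i(\w,a)\ge y_ia\sigma(\w^\top\x_i)-\eps\|\w\|_1$, averaging over $a$ gives
\[
\E[h\phi_i]\ge\frac t{4B}\Big(y_i\E[k(\w)\sigma(\w^\top\x_i)]-\eps\,\E[|k(\w)|\|\w\|_1]\Big)\ge\frac{t\gamma^2}{16B}=\frac{\gamma^4}{32B^3}.\qedhere
\]
\end{proof}

\section{Detailed Derivation for \eqref{eq:chain}}\label{ap:chain}

We use the classical chain rule for convex functions. Let $F$ be convex, and suppose $z(\cdot)$ and $F(z(\cdot))$ are differentiable at $t$. For any $\zeta\in\partial F(z(t))$, the function $s\mapsto F(z(s))-\langle\zeta,z(s)\rangle$ is minimized at $s=t$. Hence $\frac d{dt}F(z(t))=\langle\zeta,\dot z(t)\rangle$ for every subgradient $\zeta$.

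Write $I^\pm=\sigma(\w_r^\top\x_i\pm\eps_t\|\w_r\|_1)$. The $r$-th term of \eqref{eq:u} equals
\[
\tfrac12y_ib_r(I^++I^-)-\tfrac12|b_r|(I^+-I^-).
\]
All quantities here are locally absolutely continuous in $t$, so they are simultaneously differentiable almost everywhere. The subgradients of $|b_r|$ produce exactly the supergradients of this term in $b_r$. Applying the product rule, and the rule above to $|\cdot|$, $\|\cdot\|_1$ and $\sigma$, we obtain for every choice of gradient
\[
\frac{d\lu_i}{dt}=\langle\nabla\lu_i,\dot\theta\rangle-\dot\eps_t\sum_rA_{ri}|b_r|\,\|\w_r\|_1.
\]
Multiplying by $-q_i$, summing over $i$, and substituting $\dot\theta=-\nabla\oL$ gives \eqref{eq:chain}.

\end{document}
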